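\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Random thresholds and the guaranteed error correction capability of bit flipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $\gamma$-left regular LDPC codes of girth $2g'$, the guaranteed error correction capability of bit flipping is limited by cage graphs of degree $\lceil\gamma/2\rceil$. We ask whether this limit persists when each bit flips with a probability given by a fixed nondecreasing function of its number of unsatisfied checks. For $\gamma\geq4$ and $g'\geq5$, parallel flipping with independent thresholds uniform on $\{2,\ldots,\gamma-1\}$ is shown to correct any given pattern of at most $(\gamma-2)^{g'/2-3}/2$ errors, with a failure probability which, for fixed $\gamma$, is doubly exponentially small in the girth. This number of errors has the order of the Moore bound for degree $\gamma-1$. The degree $\gamma-1$ is best possible when the row weight is unrestricted: every such rule fails, on some code, either on a cage of that degree or on a single error.
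\end{abstract}

\section{Introduction}
Bit flipping \cite{gallager} is the simplest way to decode a low-density parity-check (LDPC) code. A variable node stores one bit, counts its unsatisfied checks, and inverts the bit if the count reaches a threshold. Zyablov and Pinsker \cite{zyablov} proved that this corrects a linear number of worst case errors in typical regular codes of column weight $\gamma\geq5$, and Burshtein \cite{burshtein} treated $\gamma=4$. Sipser and Spielman \cite{spielman} derived such guarantees from expansion of the Tanner graph. The required expansion is, however, difficult to verify for a given code.

Chilappagari, Nguyen, Vasi\'c and Marcellin \cite{cnvm,cnvmj} gave a guarantee which depends only on $\gamma$ and the girth $2g'$. Their lower bound is half the Moore bound for degree $\gamma/2$, which grows as $(\gamma/2-1)^{g'/2}$ when $\gamma\geq5$. Their upper bound is a trapping set built from a cage graph of degree $\lceil\gamma/2\rceil$. For $\gamma=4$ this cage is a cycle, so that $g'$ errors can defeat the decoder. In contrast, Tanner's bound on the minimum distance \cite{tanner} grows as $(\gamma-1)^{g'/2}$, and linear programming decoding corrects a number of errors of that order \cite{feldman}. Later work on flipping includes the single iteration bounds of Santini \textit{et al.} \cite{santini} and the two-bit algorithms of Nguyen \textit{et al.} \cite{twobit}, which add memory to the nodes.

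Another remedy for trapping sets is noise. Miladinovic and Fossorier \cite{miladinovic} proposed probabilistic flipping, and several randomized decoders have since been found to perform well \cite{ngdbf,pgdbf}. The decoder of Le \textit{et al.} \cite{ppbf}, in which each level of satisfaction of a node has its own flipping probability, is the closest to those studied here. Cheng \textit{et al.} \cite{cheng} and Zhou and Guo \cite{zhou} analyzed randomized flipping against worst case errors for Tanner codes, under assumptions on expansion and on the distance of the inner code. To our knowledge, it has not been asked what randomness does to the cage bound itself. If a node still stores one bit and sees only its number of unsatisfied checks, but may toss coins, what is the degree of the cage that stops it?

We show that for $\gamma\geq4$, time invariant monotone rules and unrestricted row weight, the answer is $\gamma-1$. Uniformly random thresholds correct on the order of $(\gamma-2)^{g'/2}$ errors with high probability. For $\gamma=4$ this amounts to breaking ties with a fair coin, and it changes the guarantee from linear to exponential in the girth. Conversely, every rule fails on a cage of degree $\gamma-1$ or on a single error. As in \cite{cnvm}, the two bounds are separated by the unknown gap between the Moore bound and the order of a cage. For decoding in $t<g'/4$ rounds this gap does not arise, and we show that the best capability is $\Theta((\gamma-2)^t)$ for fixed $\gamma$.

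The proof does not use expansion. As in the proof of the irregular Moore bound \cite{ahl}, we count non-backtracking walks, in our case those with an error at each end. Uniform thresholds make the probability of an error at most linear in the number of errors one step further out. This use of random bits to carry soft information is in the spirit of stochastic decoding \cite{gaudet}.

Section \ref{s2} fixes the notation and defines flipping rules. Section \ref{s3} proves the main theorem and a variant for binary messages. Section \ref{s4} proves the upper bounds, and Section \ref{s5} discusses what remains open.

\section{Preliminaries}\label{s2}
This section describes the graphs and the decoders that we consider.

\subsection{Graph Theory Notation}
Throughout, $G$ is a finite Tanner graph of girth at least $2g'$ which is $\gamma$-left regular, that is, all its variable nodes have degree $\gamma$. It is $(\gamma,\rho)$ regular if all its checks also have degree $\rho$. Two variable nodes are \textit{$\ell$ hops apart} if their distance in $G$ is $2\ell$. A walk is \textit{non-backtracking} if it never traverses an edge twice in succession.

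A non-backtracking walk with fewer than $g'$ edges is the unique shortest path between its ends. Otherwise its union with a different shortest path would contain a cycle of length less than $2g'$. We call this the \textit{unique path property}.

A $(d,g)$-cage is a smallest $d$-regular graph of girth $g$. Its order $n_c(d,g)$ is at least the Moore bound $n_0(d,g)$, where
\begin{align*}
n_0(d,2r+1)&=1+d\sum_{i=0}^{r-1}(d-1)^i,\\
n_0(d,2r)&=2\sum_{i=0}^{r-1}(d-1)^i.
\end{align*}

\subsection{Flipping Rules}
\begin{defn}
A \textit{flipping rule} is a nondecreasing function $p:\{0,\ldots,\gamma\}\to[0,1]$ with $p(0)=0$. In each round, every variable node with $u$ unsatisfied checks flips with probability $p(u)$, in parallel and using fresh independent coins. The rule is \textit{deterministic} if its values lie in $\{0,1\}$.
\end{defn}

\begin{defn}
Let $\gamma\geq4$ and $\beta=\gamma-2$. The \textit{uniform rule} is given by $p^*(0)=0$, $p^*(\gamma)=1$ and
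\[
p^*(u)=(u-1)/\beta,\qquad 1\leq u\leq\gamma-1.
\]
\end{defn}

\textit{Notes:}
\begin{enumerate}
\item The usual parallel algorithm is the deterministic rule with $p(u)=1$ exactly when $u>\gamma/2$.
\item Under $p^*$, each node draws a threshold uniformly from $\{2,\ldots,\gamma-1\}$ in each round, and flips if $u$ is at least this threshold.
\item Codewords are fixed points of every rule.
\end{enumerate}

A variable node is \textit{corrupt} if it differs from the transmitted codeword. Let $S_t$ be the set of corrupt nodes after $t$ rounds. The error pattern $S_0$ is arbitrary, but is fixed before the coins are tossed. It is \textit{corrected} when $S_t$ becomes empty. We write $\E_t$ for expectation conditioned on $S_0,\ldots,S_t$.

\section{Random Thresholds, Column Weight and Girth}\label{s3}
We now analyze the uniform rule. The idea is that two errors $\ell$ hops apart must come from two errors $\ell+2$ hops apart in the previous round, and that each such step costs a factor $\beta^2$ in expectation.

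\subsection{Definitions}
For $g'\geq5$, put
\[
T=\left\lfloor\frac{g'-1}{4}\right\rfloor,\quad M=\frac{\beta^{2T-1}}{2},\quad k=\left\lfloor\frac{\beta^T}{64}\right\rfloor .
\]
Since $4T<g'$, the unique path property applies to walks of up to $2T$ hops. We have $M\geq\beta^{g'/2-3}/2$. Also $n_0(\gamma-1,g')\leq4\beta^{\lfloor(g'-1)/2\rfloor}\leq4\beta^{2T+1}$, so that
\begin{equation}\label{moore}
M\geq n_0(\gamma-1,g')/(8\beta^2).
\end{equation}

\begin{defn}
For a set $S$ of variable nodes, $P_\ell(S)$ is the number of unordered pairs in $S$ which are $\ell$ hops apart, and $D_\ell(v,S)$ is the number of nodes of $S$ which are $\ell$ hops from $v$.
\end{defn}

\begin{defn}
A check adjacent to $v$ \textit{misleads} $v$ if an odd number of its other neighbors are corrupt.
\end{defn}

\subsection{The Main Theorem}
\begin{te}\label{main}
Let $G$ be $\gamma$-left regular with girth at least $2g'$, where $\gamma\geq4$ and $g'\geq5$. Apply the uniform rule to a pattern of $w$ errors.

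(a) For $1\leq t\leq T$, $\;\E|S_t|\leq w^2/(2\beta^{2t-1})$.

(b) If $w\leq M$, then for every integer $J\geq1$,
\[
\Pr(S_{JT}\neq\emptyset)\leq\frac{w}{4^J}+\min\left\{\frac{w^2}{3M^2},\ \frac{JTM^2}{2^k}\right\}.
\]
\end{te}

\begin{IEEEproof}
Suppose that $m$ checks mislead $v$ at time $t$. If $v$ is correct, it has $m$ unsatisfied checks, and if it is corrupt, it has $\gamma-m$. Since $1-p^*(\gamma-m)=p^*(m)$, in both cases $v$ belongs to $S_{t+1}$ with conditional probability $p^*(m)$. These events are conditionally independent for distinct $v$.

For a check $c$ of $v$, let $a(v,c)$ be the number of corrupt nodes other than $v$ which are adjacent to a check of $v$ other than $c$. At least $m-1$ misleading checks differ from $c$, and each has such a neighbor. Hence, for every choice of $c$,
\begin{equation}\label{key}
p^*(m)\leq a(v,c)/\beta .
\end{equation}
We begin with the effect of one round.

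\begin{lema}\label{one}
The following inequalities hold, the first for $1\leq\ell\leq2T-1$ and the second for $1\leq\ell\leq2T-2$:
\begin{align}
\E_tD_\ell(v,S_{t+1})&\leq D_{\ell+1}(v,S_t)/\beta,\label{eD}\\
\E_tP_\ell(S_{t+1})&\leq P_{\ell+2}(S_t)/\beta^2,\label{eP}\\
\E_t|S_{t+1}|&\leq P_2(S_t)/\beta.\label{eS}
\end{align}
\end{lema}
\begin{IEEEproof}
Let $x$ be $\ell$ hops from $v$, and let $c$ be the check of $x$ on the shortest path to $v$. A node $y$ counted by $a(x,c)$ extends this path without backtracking. By the unique path property, $y$ is $\ell+1$ hops from $v$ and determines $x$. Summing (\ref{key}) over $x$ gives (\ref{eD}).

Next let $x,x'$ be $\ell$ hops apart, and let $c,c'$ be their checks on the shortest path joining them. By independence, both lie in $S_{t+1}$ with conditional probability at most $a(x,c)a(x',c')/\beta^2$. The numerator counts the non-backtracking extensions of the path by one hop at each end which terminate in $S_t$. The ends of such an extension are $\ell+2$ hops apart and determine it. Summing over $\{x,x'\}$ gives (\ref{eP}).

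Finally, $p^*(m)\leq\binom m2/\beta$. Any two checks which mislead $v$ supply two nodes of $S_t$ which are two hops apart and have $v$ as their unique midpoint. This gives (\ref{eS}).
\end{IEEEproof}

One use of (\ref{eS}) and $t-1$ uses of (\ref{eP}) give $\E|S_t|\leq P_{2t}(S_0)/\beta^{2t-1}$. As $P_{2t}(S_0)\leq w^2/2$, part (a) follows.

For (b) we need to bound the upper tail of $|S_T|$. The next lemma is a moment estimate of a standard kind (compare \cite{janson}).

\begin{lema}\label{mom}
Let $U$ be a random set of vertices of a finite graph, with vertices included independently. Let $X$ be the number of edges inside $U$, and let $A$ be the event that the subgraph induced by $U$ has maximum degree at most $\Delta$. For every integer $k\geq1$,
\[
\E[X^k1_A]\leq(\E X+2k\Delta)^k,\quad \E|U|^k\leq(\E|U|+k)^k .
\]
\end{lema}
\begin{IEEEproof}
Fix edges $e_1,\ldots,e_j$, not necessarily distinct, with $0\leq j<k$. Let $I$ be the indicator that they all lie in $U$ and that $A$ holds. When $I=1$, at most $2j\Delta$ edges inside $U$ meet some $e_i$. If an edge $e$ meets no $e_i$, then $I$ is a nonincreasing function of the membership of the two ends of $e$, the other vertices being held fixed. Thus $\E[I1_{e\subseteq U}]\leq\Pr(e\subseteq U)\,\E I$. It follows that $\E[IX]\leq(\E X+2j\Delta)\E I$. Summing over $e_1,\ldots,e_j$,
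\[
\E[X^{j+1}1_A]\leq(\E X+2j\Delta)\,\E[X^j1_A].
\]
The same argument with vertices in place of edges, and without $A$, gives $\E|U|^{j+1}\leq(\E|U|+j)\E|U|^j$. Both claims follow by induction.
\end{IEEEproof}

\begin{lema}\label{tail}
If $w\leq M$, then $\Pr(|S_T|>M)\leq TM^22^{-k}$.
\end{lema}
\begin{IEEEproof}
Since $M\geq1$, we may assume $k\geq1$. Put $\ell_t=2T-2t$ and $\Delta_t=2w\beta^{-t}+2k$. For $1\leq t\leq T-1$, let $A_t$ be the event that $D_{\ell_t}(v,S_t)\leq\Delta_t$ for all $v\in S_t$.

We first show that $A_t$ is likely. Fix $t$ and $v$, and for $0\leq s\leq t$ put
\[
Y_s=D_{\ell_t+t-s}(v,S_s),\qquad\lambda_s=1/(1+\beta^{t-s}).
\]
Given the first $s$ rounds, $Y_{s+1}$ is a sum of independent indicators, with mean at most $Y_s/\beta$ by (\ref{eD}). Hence $\E_se^{\lambda Y_{s+1}}\leq\exp((e^\lambda-1)Y_s/\beta)$ for $\lambda\geq0$. From $e^\lambda-1\leq\lambda/(1-\lambda/2)$ for $0\leq\lambda<2$, and $\beta\geq2$, we get
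\[
\frac{e^{\lambda_{s+1}}-1}{\beta}\leq\frac1{\beta^{t-s}+\beta/2}\leq\lambda_s .
\]
Therefore $\E e^{Y_t/2}\leq e^{\lambda_0Y_0}\leq\exp(w\beta^{-t})$, and so $\Pr(Y_t>\Delta_t)\leq e^{-k}$.

Only few nodes $v$ have to be considered. A node which is corrupt at a time $s\geq1$ was misled by at least two checks at time $s-1$. Starting at $v\in S_t$, we can thus grow a non-backtracking walk in both directions, one hop per round backwards in time, until both ends lie in $S_0$. So $v$ is the midpoint of the unique shortest path between two nodes of $S_0$ which are $2t$ hops apart. The set of such midpoints depends only on $S_0$ and $t$, and has at most $M^2$ elements. Hence
\begin{equation}\label{bad}
\Pr(A_t\text{ fails})\leq M^2e^{-k}.
\end{equation}

Now let $I_t$ be the indicator of $A_1\cap\cdots\cap A_t$, with $I_0=1$. Write $\|Z\|=(\E|Z|^k)^{1/k}$ and $q_t=\|P_{\ell_t}(S_t)I_t\|$. Condition on the first $t-1$ rounds, and apply Lemma \ref{mom} with $U=S_t$ to the graph joining variable nodes which are $\ell_t$ hops apart. With (\ref{eP}) and Minkowski's inequality, this gives
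\[
q_t\leq\beta^{-2}q_{t-1}+4kw\beta^{-t}+4k^2,\quad 1\leq t\leq T-1.
\]
Since $q_0\leq w^2/2$, $\sum_{j\geq0}\beta^{-j}\leq2$ and $\sum_{j\geq0}\beta^{-2j}\leq4/3$,
\[
q_{T-1}\leq\frac{w^2}{2\beta^{2T-2}}+\frac{8kw}{\beta^{T-1}}+\frac{16k^2}{3}.
\]
As $\ell_{T-1}=2$, the second bound of Lemma \ref{mom} and (\ref{eS}) give
\begin{align*}
\bigl\||S_T|I_{T-1}\bigr\|&\leq q_{T-1}/\beta+k\\
&\leq\frac M4+\frac M8+\frac M{384}+\frac M{32}<\frac M2,
\end{align*}
where we used $w\leq M$ and $k\leq\beta^T/64$. By Markov's inequality, $\Pr(|S_T|>M,\ I_{T-1}=1)\leq2^{-k}$. Adding (\ref{bad}) for $t=1,\ldots,T-1$ proves the lemma.
\end{IEEEproof}

We can now prove (b). The process is a time homogeneous Markov chain, so (a) and Lemma \ref{tail} apply to each block of $T$ rounds. Let $W_j=|S_{jT}|$, let $\sigma$ be the first $j$ with $W_j>M$ (infinite if there is none), and put $z_j=\E[W_j1_{\sigma\geq j}]$. By (a),
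\begin{equation}\label{square}
\E_{jT}W_{j+1}\leq W_j^2/(4M).
\end{equation}
Thus $z_1\leq w^2/(4M)$ and $z_{j+1}\leq z_j/4$, whence $z_j\leq4^{-j}w^2/M\leq4^{-j}w$. Now
\[
\Pr(W_J\geq1)\leq z_J+\sum_{j=1}^{J-1}\Pr(\sigma=j).
\]
Since $\Pr(\sigma=j)\leq z_j/M$, the sum is at most $w^2/(3M^2)$. By Lemma \ref{tail}, each of its terms is also at most $TM^22^{-k}$. This completes the proof.
\end{IEEEproof}

\begin{cor}\label{c1}
Under the hypotheses of Theorem \ref{main}, let $w\leq M$.

(a) For fixed $\gamma$ and $g'\to\infty$, the failure probability is $O(1/M)$ after $O(\log^2M)$ rounds, and $\exp(-\Omega(\sqrt M))$ after $O(\sqrt M\log M)$ rounds.

(b) Run the decoder for $T\lceil\log_4(6M)\rceil$ rounds, and restart it from the received word unless the result is a codeword within distance $M$ of that word. The output is then the transmitted codeword with probability one, and the expected number of runs is at most two.
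\end{cor}
\begin{IEEEproof}
For (a), note that $k=\Theta(\sqrt M)$ and take $J=\lceil\log_2M\rceil$ and $J=k$ respectively. In (b), each run fails with probability at most $1/6+1/3$. No second codeword lies within distance $M$ of the received word, because by Theorem \ref{main} the decoder would converge to each of the two with probability at least $2/3$.
\end{IEEEproof}

\subsection{One Bit per Edge}
If a bit may be stored on each edge, the same count reaches the base $\gamma-1$ of Tanner's bound. It then also covers $\gamma=3$, where the capability of the Gallager A algorithm is only linear in the girth \cite{three}.

A \textit{phase} of the decoder runs as follows. At step $0$ every variable node sends its value on all its edges. At each step, a check replies to each neighbor with the modulo two sum of the messages from its other neighbors. At steps $1,\ldots,T-1$, the message from $v$ to $c$ is a copy of the previous reply to $v$ from a uniformly random check other than $c$, chosen independently for each edge and step. After step $T-1$, each node adopts the majority of its last $\gamma$ replies, keeping its value in a tie.

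\begin{te}\label{mp}
Let $G$ be $\gamma$-left regular with girth at least $2g'$, where $\gamma\geq3$ and $g'\geq5$. Let $M'=(\gamma-1)^{2T-2}/2$. A pattern of $w\leq M'$ errors remains uncorrected after $J\geq1$ phases with probability at most $4^{-J}w+w^2/(3M'^2)$.
\end{te}
\begin{IEEEproof}
For $0\leq t\leq T-1$, let $Q_t$ count the pairs of variable nodes $2T-2t$ hops apart which both send a wrong message at step $t$ along the shortest path joining them. Then $Q_0\leq w^2/2$. The message from $v$ to $c$ at step $t+1$ is wrong with conditional probability at most $a/(\gamma-1)$, where $a$ counts the wrong messages sent at step $t$ by nodes other than $v$ to the checks of $v$ other than $c$. The proof of (\ref{eP}) therefore gives $\E Q_{t+1}\leq\E Q_t/(\gamma-1)^2$.

A node which ends the phase corrupt received at least two wrong replies, so it is the midpoint of a pair counted by $Q_{T-1}$. Hence (\ref{square}) holds for phases, with $M'$ in place of $M$. The argument following (\ref{square}), without its use of Lemma \ref{tail}, gives the claim.
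\end{IEEEproof}

\section{Cage Graphs and Arbitrary Flipping Rules}\label{s4}
We return to flipping rules and bound what any of them can do. There are two cases, according to whether one unsatisfied check can cause a flip. The first uses the cage construction of \cite{cnvm}.

\begin{te}\label{cage}
Let $\gamma\geq4$, $g'\geq3$, $\rho\geq2$ and $t\geq1$, and let $p$ be a flipping rule with $p(1)=0$. Put $d=\gamma-1$; if $p$ is deterministic, one may also take $d=\lceil\gamma/2\rceil$. Each of the following occurs in some $(\gamma,\rho)$ regular Tanner graph of girth at least $2g'$:

(a) a pattern of $n_c(d,g')$ errors which is never corrected;

(b) a pattern of at most $n_0(d,2t+1)$ errors which is never corrected within $t$ rounds.
\end{te}
\begin{IEEEproof}
Let $\Gamma$ be a graph with at least two vertices, maximum degree at most $d$ and no cycle shorter than $g'$. Following \cite{cnvm}, form a Tanner graph $H$ with a variable node for each vertex, a check of degree two for each edge, and pendant checks which bring all variable degrees up to $\gamma$. We first complete $H$ to a regular graph.

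\begin{lema}
$H$ is contained in a $(\gamma,\rho)$ regular Tanner graph of girth at least $2g'$ in which every variable node outside $H$ is adjacent to at most one check of $H$.
\end{lema}
\begin{IEEEproof}
Let $s\geq2$ be the sum of $\rho-\deg c$ over the checks $c$ of $H$. Biregular bipartite graphs of arbitrarily large girth exist for all pairs of degrees at least two \cite{furedi}. Take a $(\gamma,s)$ regular graph $F$ of girth at least $2g'$. Replace each check of $F$ by a copy of $H$, and distribute its $s$ edges so that all checks of the copy have degree $\rho$. A cycle either lies in one copy or contracts to a closed trail in $F$, and so has length at least $2g'$. A variable node of $F$ meets each copy at most once.
\end{IEEEproof}

Since $p(1)=0$, errors placed in $H$ never leave $H$. It is therefore enough to follow the vertices of $\Gamma$.

Suppose first that $p(\gamma-d)=0$, which always holds for $d=\gamma-1$. A corrupt vertex with $d$ corrupt neighbors then stays corrupt. For (a), corrupt all of a $(d,g')$-cage. For (b), corrupt all of the ball of radius $t$ in the $d$-regular tree, which has $n_0(d,2t+1)$ vertices. After $i\leq t$ rounds, the ball of radius $t-i$ is still corrupt.

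In the remaining case, $p$ is deterministic, $d=\lceil\gamma/2\rceil$ and $p(\gamma-d)=1$. Then $p(u)=1$ for all $u\geq d$. Let $\Gamma$ be bipartite with all errors on one side. In one round that side becomes correct, while every vertex with $d$ corrupt neighbors becomes corrupt. For (a), corrupt one side of the bipartite double cover of a $(d,g')$-cage. The two sides then alternate forever. For (b), take the same ball as before and corrupt the vertices whose depth has the parity of $t$. After $i\leq t$ rounds, all vertices at depths $t-i,t-i-2,\ldots$ are corrupt.
\end{IEEEproof}

A rule with $p(1)>0$ can move away from these cages. However, it also creates new errors around every unsatisfied check, and checks of large degree make this fatal.

\begin{te}\label{single}
Let $\gamma\geq4$, $g'\geq3$ and $\epsilon>0$, and let $p$ be a flipping rule with $p(1)>0$. There is a $\gamma$-left regular Tanner graph of girth at least $2g'$ with a single error which is ever corrected with probability less than $\epsilon$.
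\end{te}
\begin{IEEEproof}
Let $\pi=p(1)$. If $\pi=1$, take a $\gamma$-regular bipartite graph of girth at least $g'$, with its vertices as variable nodes and its edges as checks. Starting from one error, $S_t$ lies in one side and $S_{t+1}$ is its set of neighbors. Hence $S_t$ is never empty.

Now let $0<\pi<1$ and $\theta=\max\{\pi,1-\pi\}$. Put $\tau=g'+1$, and fix an integer $K$ with $\theta^{K\pi^\tau/2}\leq1/16$. We build a graph depending on a large integer $R$.

Begin with a tree. Its root is a variable node with $\gamma$ checks, all of level $0$. For $i<\tau$, each check of level $i$ has $R$ new variable nodes as children. Each of these has $\gamma-1$ new checks as children, and these variable nodes and checks have level $i+1$. Let $C_1$ be the set of checks of level $\tau$, and let $N=|C_1|\geq R^{g'+1}$. The tree has at most $2N$ checks.

Add a set $C_2$ of $N$ further checks. For each $c\in C_1$, add $K$ variable nodes of level $\tau+1$, one at a time, each joined to $c$ and to $\gamma-1$ checks of $C_2$. Choose the latter successively, so that each has current degree less than $2\gamma K$ and is at distance more than $2g'$ from $c$ and from those already chosen for this node. The degree condition excludes at most $N/2$ checks. Since all check degrees are at most $\max\{R+1,2\gamma K\}$, the distance conditions exclude $O(R^{g'})$ checks. The choice is thus possible for large $R$, and it creates no cycle shorter than $2g'$. Discard any unused checks.

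Corrupt the root. Since $p(0)=0$, no node of level greater than $i$ is corrupt at time $i\leq\tau$. At that time a variable node of level $i+1$ has exactly one unsatisfied check if the parent of its level $i$ check is corrupt, and none otherwise. By induction and the law of large numbers, the fraction of level $i$ variable nodes which are corrupt at time $i$ tends to $\pi^i$ in probability as $R\to\infty$. So with probability $1-o(1)$, at least $K\pi^\tau N/2$ variable nodes have exactly one unsatisfied check at time $\tau$. Given any such history, each possible value of $S_{\tau+1}$ has probability at most $\theta^{K\pi^\tau N/2}\leq16^{-N}$.

Let $h(S)$ be the probability that the pattern $S$ is ever corrected. The law of the sequence of flips depends only on the syndrome of $S$, and flipping stops when the syndrome vanishes. The pattern is corrected exactly when this happens and the set of nodes flipped an odd number of times equals $S$. Hence the values $h(S)$ sum to at most one over the patterns with any given syndrome. There are at most $2^{3N}$ syndromes, so the probability of correcting the root error is
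\[
\E h(S_{\tau+1})\leq2^{3N}16^{-N}+o(1),
\]
which tends to zero as $R\to\infty$.
\end{IEEEproof}

Let $\kappa_p$ be the largest $w$ such that, on every $\gamma$-left regular Tanner graph of girth at least $2g'$, the rule $p$ corrects each pattern of at most $w$ errors with probability at least $2/3$. Define $\kappa_p^t$ in the same way, allowing only $t$ rounds.

\begin{cor}\label{c2}
Let $\gamma\geq4$, $g'\geq5$ and $1\leq t<g'/4$. With the maxima taken over all flipping rules,
\begin{gather*}
\left\lfloor\frac{n_0(\gamma-1,g')}{8(\gamma-2)^2}\right\rfloor\leq\max_p\kappa_p<n_c(\gamma-1,g'),\\
(\gamma-2)^{t-1}\leq\max_p\kappa^t_p<3(\gamma-2)^t,
\end{gather*}
and the uniform rule satisfies both lower bounds. Every deterministic rule has $\kappa_p<n_c(\lceil\gamma/2\rceil,g')$ and $\kappa_p^t<n_0(\lceil\gamma/2\rceil,2t+1)$.
\end{cor}
\begin{IEEEproof}
The first lower bound follows from (\ref{moore}) and Theorem \ref{main}(b) with $J\to\infty$. For $w\leq\beta^{t-1}$, Theorem \ref{main}(a) gives $\Pr(S_t\neq\emptyset)\leq1/(2\beta)\leq1/4$, which proves the second. The upper bounds follow from Theorems \ref{cage} and \ref{single} and the inequality $n_0(\gamma-1,2t+1)\leq3\beta^t$.
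\end{IEEEproof}

\section{Discussion}\label{s5}
For $\gamma\geq4$, random thresholds raise the degree in the Moore and cage bounds for parallel flipping from about $\gamma/2$ to $\gamma-1$. By Corollary \ref{c2}, their advantage over deterministic rules in $t<g'/4$ rounds is exponential in $t$ for every such $\gamma$. When the number of rounds is unlimited, the comparison depends on the orders of cages. For $\gamma=4$, every deterministic rule fails on at most $g'$ errors in some code, while the uniform rule corrects $4^{T-1}$. For $\gamma=5$ and $6$, Weiss \cite{weiss} gives cubic graphs of girth $g'$ and order $O(2^{3g'/4})$ for infinitely many $g'$. Since $\sqrt3>2^{3/4}$, the advantage is exponential along these girths as well. For general $\gamma$ the same conclusion would follow if cages had the exponential growth rate of the Moore bound, which is not known. The constants have not been optimized, and for $\gamma=4$ our guarantee passes the deterministic cage bound only at girth $26$.

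Theorem \ref{single} uses checks of large degree and a rule which is the same in every round. It leaves open whether a base larger than $\gamma-2$ can be reached by a rule tuned to a bounded row weight, by a rule which varies with time, or by one which also consults the received bit, as in \cite{pgdbf,ppbf}. Theorem \ref{mp} shows that one bit per edge is enough to reach $\gamma-1$. We have not treated serial flipping.

\end{document}
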